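# About string stability of a vehicle chain with compliant sensor mounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a chain of acceleration-controlled vehicles with constant spacing and no communication, whose distance sensors sit on flexible mounts. Farnam and Sarlette showed that identical mounts do not make a unidirectional chain string stable. We determine how far that result extends when mounts and controllers may vary along the chain. We assume linear time-invariant control of bounded bandwidth, disturbances on all followers, undisturbed sensors, and a leader that is undisturbed or counters its own disturbance. Let $\sigma_1\le\sigma_2\le\cdots$ bound the compliances of the successive mounts. Then $L_2$ and $(L_2,l_2)$ string stability are each achievable if and only if $\sum\sigma_i^{-2}<\infty$. With a fixed rational controller the condition becomes $\liminf\sigma_i\ln i/i>0$, and PID control attains it. With rigid front mounts, and rear mounts made of springs and dampers only, it becomes $\sum\sigma_i^{-3/2}<\infty$. We also give a bidirectional chain with identical mounts that is $(L_2,l_2)$ string stable under disturbances on every vehicle.

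## 1 Introduction

Automatic control allows vehicles to travel in tight platoons. Such a chain is *string stable* when the effect of disturbances on the spacing errors stays bounded as vehicles are added. Identical double integrators that react linearly to the distance to their predecessor do not have this property (Seiler et al., 2004). The usual remedy is a time headway, which requires absolute velocity and widens the gaps at high speed.

Farnam and Sarlette (2018) proposed a less invasive option. A distance sensor has one part on each of two vehicles. If these parts sit on flexible mounts, the reading is no longer a pure relative position. Their Theorem 5 gives a negative answer for identical mounts and controllers, independent of the chain length.

The closest other results assume rigid sensors:

- Symmetric bidirectional coupling does not bound the disturbance gain (Barooah and Hespanha, 2005).
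- Homogeneous discrete-time control does not bound it either, even when it is nonlinear, bidirectional and locally communicating (Farnam and Sarlette, 2020).
- Heterogeneous controllers help if their gains diverge along the chain (Khatir and Davison, 2004). Middleton and Braslavsky (2010) give lower bounds under bandwidth and settling constraints.
- Pates (2024) bounds the propagation of motion at bounded bandwidth, with loops that become ever slower along the chain. This does not uniformly bound the response to a force on a follower.

The present paper shows that mounts do give string stability against disturbances on all followers, provided they soften along the chain. Our main result is the exact rate of softening. The lower bound allows each vehicle its own linear controller and mounts, of any order and tuned to the chain length, under a common bandwidth limit. The matching construction uses the same controller on all followers, and passive mounts with three elements. We also find the exact rates for fixed rational controllers and for spring–damper rear mounts. Finally, we show that a bidirectional chain needs no softening at all.

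Three ingredients are borrowed. Playing high-frequency roll-off against a Bode-type integral, for a product of unequal transfer functions, follows Middleton and Braslavsky (2010). We combine this with a second integral constraint, on the disturbance rejection of the first follower. Our main mount contains an inerter (Smith, 2002), in a layout known from vehicle suspensions (Smith and Wang, 2004); Yamamoto and Smith (2016) use inerters between the masses of a chain. The matrix estimate in our construction adapts the time-headway proof of Farnam and Sarlette (2018, Theorem 2).

## 2 Problem Setting

### 2.1 Open-loop model and control objective

Vehicles $i=0,1,\dots,N$ have positions $x_i$, control inputs $u_i$ and disturbances $d_i$. In the Laplace domain,
$$s^2x_i=u_i+d_i,\qquad e_i=x_{i-1}-x_i\quad(i\ge1).\tag{1}$$
There is no time headway in the spacing error $e_i$. Unless stated otherwise, the leader follows its nominal motion, $x_0=0$, and $d=(d_1,\dots,d_N)$. Proposition 1 treats a disturbed leader.

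Let $\Gamma_N$ be the $H_\infty$ norm of the transfer matrix from $d$ to $e$. Thus $\Gamma_N$ is the best constant in
$$\sum_i\int e_i(t)^2dt\le\Gamma_N^2\sum_i\int d_i(t)^2dt .$$
Let $\gamma_N\le\Gamma_N$ be the largest $H_\infty$ norm of an entry of that matrix.

**Definition 1 [$(L_2,l_2)$ string stability]:** *$\sup_N\Gamma_N<\infty$.*

**Definition 2 [$L_2$ string stability]:** *$\sup_N\gamma_N<\infty$.*

### 2.2 Constraints on controller and mount design

We use the sensor model of Farnam and Sarlette (2018). A sensor part at position $p$, carried by a vehicle at position $x$, obeys $s^2p=K^{(\cdot)}(s)(x-p)$. Hence
$$p=Mx,\qquad M=\frac{K^{(\cdot)}}{s^2+K^{(\cdot)}}.\tag{2}$$
No other force acts on the part, and its reaction on the vehicle is neglected. Gap $i$ is measured between a part on the rear of vehicle $i-1$ and a part on the front of vehicle $i$. The control law is
$$u_i=K_i(s)\big(M_i^{(r)}x_{i-1}-M_i^{(f)}x_i\big).\tag{3}$$
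In closed loop,
$$x_i=A_ix_{i-1}+L_id_i,\qquad L_i=\frac1{s^2+K_iM_i^{(f)}},\qquad A_i=K_iM_i^{(r)}L_i .\tag{4}$$

We call $x-p$ the *stroke* of a mount. Its *compliance* is the gain from vehicle acceleration to stroke, $\|(1-M)/s^2\|_\infty$. A rigid mount has $M=1$ and compliance zero. Finite compliance implies the requirement $K^{(\cdot)}(0)\ne0$ of the original model. In particular, the stroke vanishes at every constant velocity, so the mounts introduce no hidden time headway.

A *budget* is a sequence $0<\sigma_1\le\sigma_2\le\cdots$, independent of $N$. Transfer functions are meromorphic on $\operatorname{Re}s>0$ and real on the real axis. They need not be rational, and they may depend on $N$.

**Assumption 1 [admissible designs]:** For all $i$:

- (stability) $M_i^{(r)},M_i^{(f)},L_i,A_i\in H_\infty$.
- (compliance) Both mounts of gap $i$ have compliance at most $\sigma_i$.
- (bandwidth) $|K_iM_i^{(r)}|$ and $|K_iM_i^{(f)}|$ are at most $|s|^2/3$ for $\operatorname{Re}s>0$, $|s|\ge\Omega$. Here $\Omega$ is independent of $i$ and $N$.

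Any single rational design for which both $KM^{(\cdot)}/s^2$ are strictly proper meets the bandwidth condition for some $\Omega$. A condition of this kind is indispensable. Indeed,
$$K^{(f)}=s+1,\qquad K^{(r)}=s^2+2s+2,\qquad K=2(s^2+s+1)$$
give $A_i\equiv1$ and $e_i=-d_i/(s^2+2s+2)$. This chain is string stable because each vehicle copies its predecessor instantaneously. The proof of Theorem 5 in Farnam and Sarlette (2018) also sets this case aside, by requiring $|A|<1$ at some frequency.

## 3 Summary of results

Table 1 compares our results with the known one. All proofs are in the appendix.

**Table 1:** When string stability is achievable. Each row applies to both definitions.

| Result | Setting | Achievable |
|---|---|---|
| Farnam and Sarlette (2018), Thm. 5 | identical mounts and controllers, independent of $N$ | never |
| Theorems 1 and 2 | any admissible design | iff $\sum\sigma_i^{-2}<\infty$ |
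| Theorem 3 | admissible, with a fixed rational first follower | iff $\liminf\sigma_i\ln i/i>0$ |
| Theorem 4 | admissible, with rigid front and spring–damper rear mounts | iff $\sum\sigma_i^{-3/2}<\infty$ |
| Theorem 5 | bidirectional, identical spring–damper mounts | for every positive compliance |

With identical vehicles, the Bode integral gives a frequency where $|A|>1$, and that frequency is amplified exponentially. This argument does not apply to unequal vehicles, whose peaks need not coincide. The following bound does.

**Theorem 1:** *There is an absolute constant $C$ such that every design satisfying Assumption 1 and $\gamma_N\le\gamma$ obeys*
$$\sum_{i=1}^N\frac1{(\sigma_i+\gamma)^2}\le C\,\Omega^4\ln(2+\Omega^2\gamma).$$
*Thus Definitions 1 and 2 both fail for admissible designs when $\sum\sigma_i^{-2}=\infty$.*

The impossibility therefore extends to compliances growing like $\sqrt{i\ln i}$. The next result shows that the divergence condition cannot be weakened. Recall that an inerter is a passive element whose force is proportional to the relative acceleration of its ends.

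**Theorem 2:** *There is an absolute constant $c>0$ such that, whenever $\sum_{i\le N}\sigma_i^{-2}\le c\,\Omega^4$, some design satisfying Assumption 1 has*
$$\Gamma_N\le4500/\Omega^2 .$$
*Its front mounts are rigid, each rear mount consists of one spring, one damper and one inerter, and all followers use the same rational $K$. The gain from $d$ to the vector of strokes obeys the same bound.*

*If $\sum_{i\ge1}\sigma_i^{-2}<\infty$, Definition 1 is therefore achievable. The whole design can then be made independent of $N$, with a non-rational $K$.*

For instance, take $\Omega=1$ and a common compliance bound $\sigma$. As $\sigma\to\infty$, the longest admissible chain with $\Gamma_N\le4500$ has length of order $\sigma^2$. Identical mounts attain this order.

The exponent has a simple interpretation. A mount of compliance $\sigma$ can imitate the time-headway filter $1/(1+s)$ at frequencies above about $1/\sigma$. The price is a peak in $\ln|M|$ whose height and width are both of order $1/\sigma$. The first follower must attenuate its disturbance enough to offset all the peaks behind it. Their total area is of order $\sum\sigma_i^{-2}$, whereas a loop of bounded bandwidth and gain has only a finite area of logarithmic attenuation available.

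The controller of Theorem 2 is built from a PID loop and one lag filter per mount. A controller of fixed finite order needs softer mounts.

**Theorem 3:** *Consider admissible designs in which $K_1$ and $M_1^{(f)}$ are rational and independent of $N$. Each of Definitions 1 and 2 is achievable if and only if*
$$\liminf_{i\to\infty}\frac{\sigma_i\ln i}{i}>0 .$$
*When this holds, it suffices to use one PID controller on all followers and mounts of the type in Theorem 2, all independent of $N$.*

Thus no finite number of further integrators improves on the growth rate required by PID control.

We next ask whether the inerter is needed. A finite network of springs and dampers with $K^{(r)}(0)\neq0$ has the Foster form
$$\frac1{K^{(r)}(s)}=c_0+\sum_l\frac{c_l}{s+\lambda_l},\qquad c_0,c_l\ge0,\quad\lambda_l>0 .\tag{5}$$

**Theorem 4:** *Consider admissible designs with rigid front mounts and rear mounts of the form (5). Each of Definitions 1 and 2 is achievable if and only if $\sum\sigma_i^{-3/2}<\infty$. One spring and one damper per mount then suffice.*

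For $\sigma_i=i^\alpha$ the three conditions are $\alpha>1/2$ in general, $\alpha>2/3$ with spring–damper rear mounts, and $\alpha\ge1$ with a fixed rational controller.

We now turn to a disturbance $d_0$ on the leader. Part (a) below is of the type obtained by Middleton and Braslavsky (2010). It shows that some restriction on the leader is unavoidable.

**Proposition 1:**

*(a) Let $u_0=0$. Under Assumption 1, whatever the budget, some transfer function from $d_0$ to an $e_k$ has norm at least $N/(72\Omega^2)$. A PID design as in Theorem 3, with $\sigma_i=O(i)$, keeps all these norms $O(N)$ and satisfies Definition 1 for the followers' disturbances.*

*(b) Let the leader use feedback from the stroke of its own rear mount. Then the positive statements of Theorems 2–4 hold with $d_0$ included in $d$.*

Finally, the need for softening is specific to the architecture (3). Let each vehicle carry a reflector at $p_i=Mx_i$, and measure with rigid sensors the distance to the reflectors of both neighbors. Each gap is then measured from both sides. Take
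$$u_i=K\Big(\frac{p_{i-1}+p_{i+1}}2-x_i\Big)\ \ (0<i<N),\qquad u_0=K(p_1-x_0),\qquad u_N=K(p_{N-1}-x_N).\tag{6}$$

**Theorem 5:** *Consider (1), (6) with*
$$M=\frac{2s+1}{(s+1)^2},\qquad K=8s+24+\frac{32}s+\frac{16}{s^2}.$$
*For every $N\ge1$, all closed-loop poles lie in the open left half plane, except for the double pole at $0$ of the common motion. For disturbances on all $N+1$ vehicles, $\Gamma_N\le1$.*

This mount is a spring and a damper, with compliance $1$. A change of time scale gives any positive compliance $\sigma$, with $\Gamma_N\le\sigma$. The chain uses no communication, no absolute velocity and no knowledge of $N$. There is no conflict with the bidirectional impossibility results cited above, since those assume that the true gaps are measured.

## 4 Conclusion

Sensor mounts can replace time headway in rejecting disturbances on the followers of a unidirectional chain. For linear designs of bounded bandwidth and nondecreasing budgets, this is possible exactly when $\sum\sigma_i^{-2}$ converges. Fixed controller order and spring–damper rear mounts each move the threshold, by amounts that we have determined. With bidirectional sensing, identical mounts are enough.

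These are limits of an idealized model, in which a soft mount serves as a short-term inertial reference. Designs near the threshold of Theorem 2 are necessarily sensitive to inputs that the local loops do not attenuate. Indeed, inequality (8) below gives
$$\|A_2\cdots A_N\|_\infty\ge\exp\frac{N-1}{500\,\Omega^2(\sigma_N+\gamma_N)} .$$
The softer PID design of Proposition 1(a) keeps this product bounded. We have not treated sensor noise or forces on the sensor parts. Our lower bounds also leave open nonlinear mounts, and mounts combined with communication.

## Appendix A: Proofs

Replacing each $M(s)$ by $M(s/\theta)$ and each $K(s)$ by $\theta^2K(s/\theta)$ multiplies $\Omega$ by $\theta$. It divides all gains and compliances by $\theta^2$, and preserves the type of each mount. We therefore take $\Omega=1$ in the lower bounds. Assumption 1 then gives
$$|A_i(s)|\le\tfrac12\quad(|s|\ge1),\qquad |L_1(1)|\ge\tfrac34 .$$

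We use the Poisson inequality (Garnett, 1981, Ch. II). For nonzero $P\in H_\infty$, real on the real axis, and $w>0$,
$$\ln|P(w)|\le\frac{2w}\pi\int_0^\infty\frac{\ln|P(j\omega)|}{w^2+\omega^2}\,d\omega .\tag{7}$$
Statements on the imaginary axis are meant almost everywhere.

Suppose $\gamma_N\le\gamma$. The transfer function from $d_i$ to $e_i$ is $-L_i$, so $\|L_i\|_\infty\le\gamma$ and $\gamma\ge3/4$. For $1\le k<N$ define
$$P_k=A_2\cdots A_{k+1},\qquad \beta_k=\sigma_{k+1}+\gamma,\qquad w_k=\frac1{100\beta_k}.$$
Also define
$$\ell(\omega)=\ln\frac\gamma{|L_1(j\omega)|}\ge0,\qquad F(t)=\int_t^1\frac{\ell(\omega)}{\omega^2}\,d\omega .$$
The function $F$ is nonincreasing on $(0,1)$.

**Lemma 1:** *For $1\le k<N$,*
$$\int_{w_k}^1\frac{\ln^+|P_k(j\omega)|}{\omega^2}\,d\omega\ge\frac k5,\tag{8}$$
$$\ln^+|P_k(j\omega)|\le\ell(\omega)+\ln(k+1).\tag{9}$$
*Moreover,*
$$\int_0^12tF(t)\,dt\le\pi\ln(4\gamma/3).\tag{10}$$

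**Proof:** Write $\beta=\beta_k$ and $w=w_k$. By (4),
$$A_i=\frac{M_i^{(r)}}{M_i^{(f)}}\,(1-s^2L_i).$$
Both mount factors are within $\sigma_i|s|^2$ of $1$, and the last factor is within $\gamma|s|^2$ of $1$. We have $\big|\ln|1+\zeta|\big|\le2|\zeta|$ for $|\zeta|\le1/2$. Hence
$$\big|\ln|P_k(s)|\big|\le4k\beta|s|^2\qquad\text{when }\beta|s|^2\le\tfrac12 .$$
This covers $|s|\le w$.

Apply (7) to $P_k$ and multiply by $\pi/(2w)$. The left side is at least $-2\pi k\beta w$. The integral over $[0,w]$ is at most $4k\beta w$. Since $w<1$, the integral over $[1,\infty)$ is at most $-k(\ln2)/2$. The integral over $[w,1]$ is therefore at least
$$k\Big(\frac{\ln2}2-\frac{2\pi+4}{100}\Big)\ge\frac k5 ,$$
which implies (8).

If only $d_1$ acts, then $L_1P_kd_1=x_{k+1}=-(e_1+\dots+e_{k+1})$. So $|L_1P_k|\le(k+1)\gamma$, which gives (9).

By Fubini's theorem, the left side of (10) equals $\int_0^1\ell$. Applying (7) to $L_1$ at $w=1$ gives
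$$\frac2\pi\int_0^\infty\frac{\ell(\omega)}{1+\omega^2}\,d\omega\le\ln\frac{4\gamma}3,$$
and (10) follows. $\square$

**Proof of Theorem 1:** From (8) and (9),
$$\frac k5\le F(w_k)+\frac{\ln(k+1)}{w_k}.\tag{11}$$
Let $G$ be the set of $k<N$ with $w_k\ge10\ln(k+1)/k$. For $k\in G$ we have $F(w_k)\ge k/10$. If $r$ indices in $G$ have $w_k\ge t$, then the largest of them is at least $r$. Therefore
$$F(t)\ge\tfrac1{10}\,\#\{k\in G:w_k\ge t\}.$$
Multiplying by $2t$ and integrating, we get from (10)
$$\sum_{k\in G}w_k^2\le10\pi\ln(4\gamma/3).$$
The indices outside $G$ contribute at most $100\sum_{k\ge1}\ln^2(k+1)/k^2$, an absolute constant. The term $i=1$ of the theorem is at most $16/9$. This proves the bound for $\Omega=1$, and scaling gives the general case. $\square$

The constructions use two rear mounts, each with a parameter $0<a\le1/100$. To each we attach a width $\eta$ and a function $b(\omega)$, which is zero for $\omega\ge\eta$.

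| Type | $K^{(r)}(s)$ | $\eta$ | $b(\omega)$ for $0\le\omega<\eta$ |
|---|---|---|---|
| I | $a+\dfrac{s^2}{s+2a}$ | $2a$ | $3\omega^2/a$ |
| S | $a+s/2$ | $2\sqrt a$ | $7a$ |

Type I is a spring $a$ in parallel with the series connection of a damper $1$ and an inerter $1/(2a)$. Type S is a spring and a damper in parallel. In both cases $0\le b\le12a$.

**Lemma 2:** *Both mounts are stable and have compliance at most $3/a$. For $\omega\ge0$,*
$$|M(j\omega)|\le\frac{e^{b(\omega)}}{\sqrt{1+\omega^2}}\le\frac{1.2}{\sqrt{1+\omega^2}},\qquad|1-M(j\omega)|\le3\omega|M(j\omega)| .$$

**Proof:** The denominators of $M$ are $s^3+(1+2a)s^2+as+2a^2$ and $s^2+s/2+a$. Both are Hurwitz. On the imaginary axis,
$$|M|^{-2}=1+\frac{\omega^4-2\omega^2\operatorname{Re}K^{(r)}}{|K^{(r)}|^2}.$$

For type I, put $y=\omega^2/a^2$ and $q=y^2-3y+4>0$. Then
$$|K^{(r)}|^2=\frac{a^2q}{y+4},\qquad\operatorname{Re}K^{(r)}=\frac{a(4-y)}{y+4},$$
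$$|M|^{-2}=1+\omega^2\,\frac{y(y+4)}q+2a\,\frac{y(y-4)}q .$$
For $y\ge4$ this is at least $1+\omega^2$. For $y<4$, the inequality $2q\ge4-y$ gives $|M|^{-2}\ge1-4ay\ge e^{-5ay}$, while $1+\omega^2\le e^{ay}$. This proves the bound on $|M|$. The inequalities $4q\ge y+4$ and $9q\ge y(y+4)$ give
$$|K^{(r)}|\ge\max(a/2,\ \omega/3).\tag{12}$$

For type S, (12) is immediate, and
$$|M|^{-2}=1+\frac{\omega^4-2a\omega^2}{a^2+\omega^2/4}.$$
For $\omega^2\ge4a$, the numerator is at least $\omega^4/2$ and the denominator is at most $\omega^2/2$. So $|M|^{-2}\ge1+\omega^2$. For $\omega^2<4a$, we have $|M|^{-2}\ge1-8a\ge e^{-10a}$ and $1+\omega^2\le e^{4a}$.

The remaining claims follow from (12) and $|1-M|=\omega^2|M|/|K^{(r)}|$. $\square$

**Lemma 3:** *Take rigid front mounts, rear mounts of type I or S with parameters $a_i\le1/100$, and the common controller*
$$K=\frac{(s+2)^3}{sR(s)}-s^2 .$$
*Suppose that one of the following holds.*

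*(a) $\sum_ia_i\eta_i\le1/100$ and $R=\prod_iR_i$, where $R_i=1-\dfrac{30a_i\eta_i}{s+\eta_i}$. The sum and the product run both over $i\le N$, or both over all $i\ge1$.*

*(b) The mounts are of type I, the $a_i$ are nonincreasing with $a_i\le\dfrac{\ln(i+2)}{100(i+2)}$, and $R=1$. In this case $K=6s+12+8/s$.*

*Then the stability and bandwidth conditions hold with $\Omega=30$, and $\Gamma_N\le5$. The gain to the vector of strokes is also at most $5$. Both bounds remain true if $d_0$ is included and $x_0=d_0/(s^2+K)$.*

**Proof:** *Stability and bandwidth.* Each $R_i$ has its pole and zero in the open left half plane, and $|R_i|\le1$ in the right half plane. There we have $\sum|1-R_i|\le0.3/|s|$. So $R$ converges locally uniformly on $\{\operatorname{Re}s\ge0,\ s\ne0\}$, has no zeros on this set, and satisfies
$$|R|\le1,\qquad|1-R|\le0.3/|s| .$$
It follows that
$$L=\frac1{s^2+K}=\frac{sR}{(s+2)^3}\qquad\text{and}\qquad A_i=M_i^{(r)}(1-s^2L)$$
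belong to $H_\infty$. For $|s|\ge30$,
$$|K|=\frac{|6s+12+8/s+s^2(1-R)|}{|R|}\le7|s| .$$
Together with $|M_i^{(r)}|\le1.2$, this gives the bandwidth condition.

*Entries of the transfer matrix.* Fix $\omega>0$, and put $z=\omega^2/(\omega^2+4)$ and $\rho=\sqrt{1-z}$. Then
$$|L|\le|R|\sqrt z/4,\qquad|s^2L|\le z .$$
We have $1+\omega^2=(1+3z)/(1-z)$ and $(1+z)^2\le1+3z$. Lemma 2 thus gives $|A_i|\le\rho\,e^{b_i}$. Using $z\le\omega/4$ and $\omega/\sqrt{1+\omega^2}\le2\sqrt z$, it also gives
$$|1-A_i|\le(3\omega+z)|M_i^{(r)}|\le8\sqrt z,\qquad|1-M_i^{(r)}|\le8\sqrt z .$$

Take $x_0=Ld_0$; an undisturbed leader is the case $d_0=0$. By (4),
$$e_k=-Ld_k+\sum_{i=0}^{k-1}E_{ki}d_i,\qquad E_{ki}=(1-A_k)\,L\prod_{i<m<k}A_m .$$
Hence
$$|E_{ki}|\le2z\rho^{k-i-1}\,|R|\exp\sum_{i<m<k}b_m .\tag{13}$$
The triangular matrix with entries $2z\rho^{k-i-1}$ has row and column sums at most $2z/(1-\rho)\le4$. Any matrix that it dominates entrywise therefore has norm at most $4$.

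*Case (a).* For $\omega<\eta_i$,
$$|R_i|^2=1-\frac{(60a_i-900a_i^2)\eta_i^2}{\omega^2+\eta_i^2}\le1-24a_i\le e^{-24a_i}.$$
So $|R_i|e^{b_i}\le1$ at all frequencies. By (13), $\|E\|\le4$.

*Case (b).* Let $n$ be the number of $m\le N$ with $2a_m>\omega$. Then $b_m=0$ for $m>n$, so the columns $i\ge n$ of $E$ form a matrix of norm at most $4$. If $n\ge1$, then $z\le\omega^2/4\le a_n^2$ and
$$\sum_mb_m\le\frac{3n\omega^2}{a_n}\le12na_n\le0.12\ln(n+2).\tag{14}$$
The squared Frobenius norm of the remaining $n$ columns is thus at most
$$\frac{4nz^2(n+2)^{0.24}}{1-\rho^2}\le4a_n^2(n+2)^{1.24}\le4\cdot10^{-4}\,\frac{\ln^2(n+2)}{(n+2)^{0.76}}\le4\cdot10^{-4}.$$
So $\|E\|\le4.02$.

In both cases, adding $|L|\le1/4$ gives $\Gamma_N\le5$. The strokes are $(1-M_k^{(r)})x_{k-1}$, and their transfer matrix also satisfies (13). $\square$

**Proof of Theorem 2:** Put $\theta=\Omega/30$, $a_i=3/(\theta^2\sigma_i)$ and $c=300^{-2}30^{-4}$. The hypothesis gives $\sum a_i^2\le10^{-4}$. So Lemma 3(a) applies with mounts of type I. After scaling by $\theta$, the bandwidth is $\Omega$, the compliances are at most $\sigma_i$, and the gains are at most $5/\theta^2=4500/\Omega^2$.

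If the infinite series converges, choose $\Omega$ so that $c\,\Omega^4$ bounds its sum, and use the infinite product for $R$. $\square$

**Proof of Theorem 3:** For sufficiency, the condition allows us to choose $\theta$ with $\theta^2\sigma_i\ge300(i+2)/\ln(i+2)$ for all $i$. Apply Lemma 3(b) with the largest permitted $a_i$, which form a decreasing sequence, and scale by $\theta$.

For necessity, let $\gamma=\sup_N\gamma_N<\infty$. Now $L_1$ is a fixed nonzero rational function. So $\ell$ is integrable on $(0,1)$ and is $O(\ln(1/\omega))$ near $0$. Hence
$$F(t)\le C_1\frac{1+\ln(1/t)}t,$$
with $C_1$ independent of $N$. For each $k$, either $w_k\le1/k$, or (11) gives $k/5\le C_2\ln(k+1)/w_k$. In both cases $\sigma_{k+1}+\gamma\ge c_1k/\ln(k+1)$, with $c_1>0$ independent of $k$. $\square$

**Proof of Theorem 4:** For sufficiency, use type S with $a_i=3/(\theta^2\sigma_i)$. For large $\theta$ we have $a_i\le1/100$ and $\sum a_i\eta_i=2\sum a_i^{3/2}\le1/100$. Apply Lemma 3(a) and scale by $\theta$.

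For necessity, let $\gamma=\sup_N\gamma_N<\infty$. Put $g_i=1/K_i^{(r)}$ and $f_i(\omega)=\omega^2\operatorname{Re}g_i(j\omega)$. The value of $(1-M_i^{(r)})/s^2$ at zero is $g_i(0)$, so $g_i(0)\le\sigma_i$. The form (5) has two consequences:

- $f_i$ is nondecreasing, with $0\le f_i\le\sigma_i\omega^2$.
- By Cauchy–Schwarz, $|g_i(j\omega)|^2\le g_i(0)\operatorname{Re}g_i(j\omega)$.

For $\sigma_i\omega^2\le1/2$ it follows that
$$(1-f_i)^2\le|M_i^{(r)}|^{-2}=1-2f_i+\omega^4|g_i|^2\le1-f_i ,$$
and so $f_i/2\le\ln|M_i^{(r)}|\le2f_i$.

Fix $k<N$ and let $\Phi=f_2+\dots+f_{k+1}$. For $\beta_k\omega^2\le1/2$ we obtain
$$\tfrac12\Phi(\omega)-2k\gamma\omega^2\le\ln|P_k(j\omega)|\le2\Phi(\omega)+2k\gamma\omega^2 .\tag{15}$$
Write $w=w_k$ and $v=v_k=\sqrt{w_k/(680\gamma)}$. Then $2v<1$, and (15) holds on $[0,2v]$. For $\omega\le v\le\omega'\le2v$, the monotonicity of $\Phi$, (15) and (9) give
$$\ln^+|P_k(j\omega)|\le2\Phi(\omega')+2k\gamma v^2\le4\ell(\omega')+4\ln(k+1)+34k\gamma v^2 .$$
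Average this over $\omega'\in[v,2v]$ with the probability density $2v/\omega'^2$. This yields
$$\ln^+|P_k(j\omega)|\le8vF(v)+4\ln(k+1)+kw/20\qquad(\omega\le v).\tag{16}$$

Let $G'$ be the set of $k<N$ with
$$\frac{100\ln(k+1)}k\le w_k\le\frac1{680\gamma}.$$
For $k\in G'$ we have $w\le v$. Split the integral (8) at $v$, using (16) below $v$ and (9) above it:
$$\frac k5\le\frac{9vF(v)}w+\frac{5\ln(k+1)}w+\frac k{20}\le\frac{9vF(v)}w+\frac k{10}.$$
Thus $F(v_k)\ge kw_k/(90v_k)\ge kv_k$. As in the proof of Theorem 1, this gives $F(t)\ge t\,\#\{k\in G':v_k\ge t\}$. By (10),
$$\tfrac23\sum_{k\in G'}v_k^3\le\pi\ln(4\gamma/3).$$

For $k\notin G'$, either $w_k^{3/2}\le(100\ln(k+1)/k)^{3/2}$ or $w_k^{3/2}\le\sqrt{680\gamma}\,w_k^2$. The first bound is summable, and the second is summable by Theorem 1. So $\sum_{k<N}w_k^{3/2}$ is bounded independently of $N$. Hence $\sum\sigma_i^{-3/2}<\infty$. $\square$

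**Proof of Proposition 1:** (a) Let $\gamma_0$ be the largest of the norms in question, which we may assume finite. Put $P=A_1\cdots A_N$. The transfer function from $d_0$ to $e_1+\dots+e_N$ is $(1-P)/s^2$, so
$$|1-P(s)|\le N\gamma_0|s|^2 .$$
Taking $s=1$ shows that $w=(2N\gamma_0)^{-1/2}\le1$. Also $|P(w)|\ge1/2$.

Now apply (7). Below $\omega=1$ use $\ln|P|\le\ln(1+\omega^2/w^2)$. The Poisson integral of this function over the whole axis is $2\ln2$. Above $\omega=1$ use $\ln|P|\le-N\ln2$. That range has Poisson weight $(2/\pi)\arctan w\ge w/2$. Therefore
$$-\ln2\le2\ln2-\tfrac12Nw\ln2 .$$
So $Nw\le6$, which means $\gamma_0\ge N/72$.

For the upper bound, use Lemma 3(b) with $a_i=1/(100(i+2))$. By (14), $\sum b_m\le12na_n\le0.12$. Every product of consecutive $A_m$ thus has norm at most $1.2$. The transfer function from $d_0$ to $e_k$ is $(1-A_k)A_{k-1}\cdots A_1/s^2$, and
$$\|(1-A_k)/s^2\|_\infty\le3/a_k+1.2\|L\|_\infty=O(k).$$

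(b) Let $\delta=(1-M_1^{(r)})x_0$ be the leader's stroke, and set
$$u_0=-\frac K{1-M_1^{(r)}}\,\delta .$$
The plant from $u_0+d_0$ to $\delta$ is $1/(s^2+K_1^{(r)})$. It has no finite poles or zeros in the closed right half plane, so no unstable cancellation occurs. We get $x_0=d_0/(s^2+K)$, which is covered by Lemma 3. $\square$

**Proof of Theorem 5:** Here $L=1/(s^2+K)=s^2/(s+2)^4$. Put $S=s^2L$. Then
$$x=M(1-S)\Lambda x+Ld,$$
where $\Lambda$ averages over the neighbors of each vehicle. This matrix is self-adjoint for the inner product weighted by $D=\operatorname{diag}(1,2,\dots,2,1)$. Its eigenvalues $\mu$ lie in $[-1,1]$, and $\mu=1$ is simple. Moreover,
$$\|e\|^2=\langle x,(I-\Lambda)x\rangle_D,\qquad\|d\|_D^2\le2\|d\|^2 .$$
It therefore suffices to check the poles of each mode, and to show for $\mu<1$ that
$$H_\mu=\frac{\sqrt{1-\mu}\;L}{1-\mu M(1-S)}$$
has norm at most $1/2$. The mode $\mu=1$ does not contribute to $e$.

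Put $\nu=1-\mu$, $Q=s^2+\nu(2s+1)$ and $\Delta=(2s+1)S/Q$. Then
$$1-\mu M(1-S)=\frac Q{(s+1)^2}\,(1+\mu\Delta).$$
The function $\Delta$ is stable and strictly proper. This includes $\nu=0$, because $S$ has a fourfold zero at the origin. On the imaginary axis, for $\omega>0$,
$$\Big|\frac Q{2s+1}\Big|\ge\Big|\operatorname{Im}\frac{s^2}{2s+1}\Big|=\frac{2\omega^3}{1+4\omega^2},$$
and so
$$|\Delta|\le\frac{\omega(1+4\omega^2)}{2(\omega^2+4)^2}\le\frac{2\omega}{\omega^2+4}\le\frac12 .$$
Thus $|1+\mu\Delta|\ge1/2$ in the closed right half plane. The characteristic polynomial of the mode, which has degree six, is $Q\,(s+2)^4(1+\mu\Delta)$. It is Hurwitz for $\nu>0$. For $\nu=0$, its only root in the closed right half plane is the double root at $0$.

Finally, by the arithmetic–geometric mean inequality,
$$|Q(j\omega)|^2=(1+4\omega^2)\nu^2+\omega^4-2\nu\omega^2\ge2\nu\omega^2\big(\sqrt{1+4\omega^2}-1\big)\ge\frac{4\nu\omega^4}{1+\omega}.$$
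Hence
$$|H_\mu(j\omega)|\le\frac{2\sqrt\nu\,\omega^2(1+\omega^2)}{(\omega^2+4)^2\,|Q|}\le\frac{(1+\omega^2)\sqrt{1+\omega}}{(\omega^2+4)^2}\le\frac12 .\qquad\square$$
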